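\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Div}{div}

\begin{document}
\title{Determinantal sampling with rough densities:\\ the optimal variance exponent via wave transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first $n$ eigenfunctions of the weighted Laplacian $-\rho^{-1}\Div(\rho\nabla)$ on a closed $m$-dimensional manifold define a determinantal point process. Tran, Gupta and Ghosh proved that its Lipschitz linear statistics have variance $O(n^{1-1/m})$ when $\rho\in C^{1,1}$. Optimal randomized integration corresponds to the smaller order $n^{1-2/m}$. We determine how much of this gap can be closed by choosing the density. Among $\alpha$-H\"older densities, the best possible order is
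\[ n^{1-\max\{1,\,2-2\alpha\}/m}, \]
up to a factor $(\log n)^3$. Thus roughness can reduce the variance by a power of $n$, and it can do so exactly when $\alpha<1/2$.

The lower bound holds for every manifold, every such density and every nonconstant Lipschitz observable. It comes from a sum rule that limits how strongly a density can reflect waves over a whole range of frequencies. The matching example is a single density on a flat torus, arbitrarily close to a constant, which works for all sample sizes.
\end{abstract}

\section{Introduction}
A sum over $n$ independent sample points has variance of order $n$. Determinantal point processes (DPPs) do better because their points repel, and the size of the gain depends on the kernel. An attractive choice is a spectral projection of a diffusion operator, since one operator then supplies samplers of every size. We ask how good such samplers can be.

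Let $(\M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $m\ge2$. Let $\mu=\rho\,\vol$ be a probability measure with $\rho$ positive and continuous. The form $\cE(u,v)=\int\nabla u\cdot\nabla\bar v\,d\mu$ on $H^1(\M)$ defines the operator
\[ L=-\rho^{-1}\Div(\rho\nabla) \]
on $L^2(\mu)$. Fix any real orthonormal eigenbasis $(\phi_j)$, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$. The \emph{spectral DPP} $\mathcal S_n$ is the DPP with kernel $K_n(x,y)=\sum_{j\le n}\phi_j(x)\phi_j(y)$ relative to $\mu$. For a real observable $f$ we study
\[ V_n(f):=\Var\Big[\sum_{x\in\mathcal S_n}f(x)\Big]. \]

\subsection{Spectral DPPs: background and earlier work}
\paragraph{Upper bounds.}
Tran, Gupta and Ghosh \cite[Theorem 2.3]{TGG} prove $V_n(f)\lesssim n^{1-1/m}$ for Lipschitz $f$ and $\rho\in C^{1,1}$. For constant $\rho$ they deduce a quadrature rule with root mean square error $O(n^{-1/2-1/(2m)})$, the rate of Bardenet and Hardy \cite{BH}. The optimal error for Lipschitz integrands is $n^{-1/2-1/m}$ \cite{Nov}, which corresponds to $V_n\asymp n^{1-2/m}$. The same authors later reached this order with wavelet kernels \cite{GTG}. Those kernels are rebuilt at each scale, and they leave open what the spectral projections of one diffusion operator can achieve.

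\paragraph{Lower bounds.}
On round spheres, with constant density and complete eigenspaces, Levi, Marzo and Ortega-Cerd\`a \cite{LMO} found the asymptotic variance, which has order $n^{1-1/m}$. For Euclidean Schr\"odinger operators with smooth potentials, Deleporte and Lambert \cite{DL} placed the variance between the orders $n^{1-2/m}$ and $n^{1-1/m}$. They conjectured that the larger order is correct (Conjecture 1 in the 2021 version). We know of no earlier result on how the attainable exponent depends on the regularity of $\rho$.

\subsection{Our contributions: a lower bound, an example, and a threshold}
\paragraph{Lower bounds on every manifold.}
If $\rho$ is $\alpha$-H\"older, every nonconstant Lipschitz $f$ satisfies
\begin{equation}\label{eq:intro}
V_n(f)\gtrsim n^{1-\max\{1,\,2-2\alpha\}/m}
\end{equation}
for a positive proportion of all $n$. For Lipschitz $\rho$ this holds for all large $n$. Hence the variance and quadrature rates of \cite{TGG} on manifolds are sharp in every nontrivial case they cover. We also show that no continuous density attains the order $n^{1-2/m}$, even along a subsequence.

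\paragraph{A matching example.}
For each $\alpha<1/2$ we construct an $\alpha$-H\"older density on a flat torus for which \eqref{eq:intro} is reversed, up to $(\log n)^3$, for all $n$ and all Lipschitz $f$. As $\alpha\downarrow0$, the gain in the exponent over independent sampling approaches twice the gain for smooth densities.

\paragraph{Origins of the methods.}
The lower bound uses spectral averaging \cite{SW}, with the reciprocal of the frequency as the coupling constant. Analyticity in the frequency was used in related ways by Denisov \cite{Den1,Den2} to study absolutely continuous spectrum, and it underlies physical sum rules for the mean free path \cite{CS}.

The example follows Kohn's principle that an insulator has small fluctuations of position \cite{Kohn}. Its reflectors are chirped mirrors, as used in optics \cite{Szi}. Castro and Zuazua \cite{CZ} used resonant oscillations of a H\"older coefficient to concentrate a sequence of eigenfunctions. Here all eigenfunctions must be confined, at the shortest possible length. We exclude resonances in the manner of von Dreifus and Klein \cite{vDK}, using Stollmann's monotonicity argument \cite{Sto}.

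\subsection{Structure of the paper}
Section \ref{sec:main} states the results and Section \ref{sec:ideas} explains the mechanism behind them. Appendix \ref{app:bg} lists the facts quoted from the literature. The proofs are in Appendices \ref{app:lower} and \ref{app:example}.

\section{Main results}\label{sec:main}
\subsection{Spectral DPPs on manifolds: lower bounds}\label{sec:lower}
We measure the roughness of $\rho$ at frequency $R\ge1$ by
\[ \delta(R):=R^{-1}+\sup\{|\rho(x)-\rho(y)|:\ d(x,y)\le1/R\}. \]

\begin{theorem}\label{thm:lower}
Let $\rho$ be positive and continuous, and let $f$ be Lipschitz and nonconstant. There is $c>0$, depending only on $(\M,g)$, $\rho$ and $f$, such that for every choice of eigenbasis:
\begin{enumerate}
\item[(i)] for all sufficiently large $n$,
\[ V_n(f)\ge c\,\frac{n^{1-2/m}}{\delta(n^{1/m})}; \]
\item[(ii)] for all $n$ in a set of positive lower density,
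\[ V_n(f)\ge c\min\Big\{n^{1-1/m},\ \frac{n^{1-2/m}}{\delta(n^{1/m})^2}\Big\}. \]
\end{enumerate}
\end{theorem}

Part (i) shows that $V_n(f)/n^{1-2/m}\to\infty$. If $\rho\in C^{0,\alpha}$, then $\delta(R)\lesssim R^{-\alpha}$ and part (ii) gives \eqref{eq:intro}.

\begin{corollary}\label{cor:lip}
If $\rho$ is Lipschitz, then $V_n(f)\asymp n^{1-1/m}$ as $n\to\infty$ for every nonconstant Lipschitz $f$.

If $\rho=1$, $w\in C^1(\M)$, $f$ is Lipschitz and $fw$ is nonconstant, then the estimator $\sum_{x\in\mathcal S_n}f(x)w(x)/K_n(x,x)$ of \cite[Theorem 2.4]{TGG} has root mean square error of exact order $n^{-1/2-1/(2m)}$.
\end{corollary}

\subsection{Spectral DPPs on flat tori: an extremal density}\label{sec:example}
For $b\in(0,\infty)^m$, let $\mathbb T_b=\prod_i\mathbb R/b_i\mathbb Z$.

\begin{theorem}\label{thm:example}
Let $0<\alpha<1/2$ and $\varepsilon>0$. There is a positive function $\rho_1$ on $\mathbb R/\mathbb Z$, with $\|\rho_1-1\|_{C^{0,\alpha}}\le\varepsilon$, such that the following holds for every $m\ge2$ and almost every $b$. Give $\mathbb T_b$ the density proportional to $\prod_i\rho_1(x_i/b_i)$. Then there is a constant $C$ such that
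\[ V_n(f)\le C\,\Lip(f)^2\;n^{1-(2-2\alpha)/m}(\log n)^3 \]
for every $n\ge2$, every Lipschitz $f$ and every choice of eigenbasis.
\end{theorem}

The restriction on $b$ only serves to bound multiplicities. For every $b$, the estimate holds at all $n$ with $\lambda_n<\lambda_{n+1}$.

This operator satisfies the assumptions of the general variance bound \cite[Theorem 2.1]{TGG}. That bound cannot detect the improvement, because the local counting function in it is always $\gtrsim n^{1-1/m}$, by the pigeonhole principle.

\subsection{The optimal exponent}
For $0<\alpha\le1$, let $\theta(\alpha)$ be the supremum of those $\theta$ for which some closed $m$-manifold, some positive $C^{0,\alpha}$ density and some eigenbasis give $V_n(f)=O(n^{1-\theta/m})$ for all Lipschitz $f$. The results above combine as follows.

\begin{corollary}
For every $m\ge2$ we have $\theta(\alpha)=\max\{1,2-2\alpha\}$. The value is unchanged if the bound is required for only one nonconstant Lipschitz $f$.
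\end{corollary}

Like \cite[Theorem 2.3]{TGG}, Theorem \ref{thm:example} concerns the fluctuations of a linear statistic about its mean. We make no claim about inverse-intensity estimators for rough densities. We also do not know whether the logarithms can be removed, or whether extremal densities exist on every manifold.

\section{Main ideas and key proof ingredients}\label{sec:ideas}
This section is heuristic. Put $R=n^{1/m}$ and $\delta=R^{-\alpha}$. If waves of frequency about $R$ travel a distance $\ell\le1$ before being reflected, one expects
\[ V_n(f)\approx R^{m-1}\ell. \]
A periodic grating of amplitude $\delta$ reflects a resonant wave within distance $1/(R\delta)$. However, it reflects only a band of frequencies of width $R\delta$. Covering $[R,2R]$ takes $1/\delta$ gratings in a row, of total length $1/(R\delta^2)=R^{2\alpha-1}$. This length tends to zero exactly when $\alpha<1/2$.

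The lower bound says that no arrangement, in any dimension, does better. Let $S$ be a distance function. Since $|\nabla S|=1$, the operator $e^{-i\omega S}(L-\omega^2)e^{i\omega S}$ is \emph{affine} in $\omega$. After division by $\omega$ it is monotone in $1/\omega$. Spectral averaging then bounds the total scattering of a wave packet over all frequencies, with no perturbation expansion. So most packets of length $\ell=1/(R\delta^2)$ have frequency spread $O(1/\ell)$. Multiplication by $e^{itf}$, with $t$ a large multiple of $1/\ell$, carries about $R^{m-1}t$ of them across the spectral cutoff. This forces $t^2V_n(f)\gtrsim R^{m-1}t$.

In the example, $\log\rho_1$ is a Weierstrass series whose $k$-th term repeatedly sweeps through an octave of frequencies. Each sweep is a mirror for that whole octave. A small random change of variable prevents resonant tunnelling through the mirrors and spreads out the eigenvalues. The second effect is needed to control waves that travel almost parallel to the mirrors.

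\appendix
\section{Background}\label{app:bg}
We call $s_j=\sqrt{\lambda_j}$ the \emph{frequencies} of $L$. Weyl's law and the min--max principle give $s_j\asymp j^{1/m}$ for $j\ge2$. Let $\Pi_n$ be the projection with kernel $K_n$. For bounded complex $F$ we have $\|[\Pi_n,F]\|_\HS^2=\iint|F(x)-F(y)|^2K_n(x,y)^2\,d\mu\,d\mu$. For real $f$, the variance formula for projection DPPs reads
\begin{equation}\label{eq:var}
V_n(f)=\tfrac12\|[\Pi_n,f]\|_\HS^2=\sum_{j\le n}\|(1-\Pi_n)f\phi_j\|^2 .
\end{equation}
In particular, for real $t$,
\begin{equation}\label{eq:exp}
\|[\Pi_n,e^{itf}]\|_\HS^2\le2t^2V_n(f).
\end{equation}

We use four results from the literature. The first two hold for every positive continuous $\rho$, also when $m=1$.
\begin{enumerate}
\item[(F1)] \cite[Theorem 2.1]{TGG}. If every unit interval in $[0,s_n+1]$ contains at most $N$ frequencies, then $V_n(f)\le(\|f\|_\infty^2+\frac{\pi^2}6\Lip(f)^2)N$.
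\item[(F2)] \cite[Lemma B.3]{TGG}. If $s_j<s_n$, then $\|(1-\Pi_n)f\phi_j\|\le\Lip(f)/(s_n-s_j)$.
\item[(F3)] \cite{H73}. Let $a\in C_c^\infty(\mathbb R^m\times\mathbb R^m)$, and let $\Phi$ be real and smooth with $\det\partial_x\partial_\xi\Phi\ne0$ on the support of $a$. Then $F\mapsto\int e^{iR\Phi(x,\cdot)}a(x,\cdot)F(x)\,dx$ has norm $O(R^{-m/2})$ on $L^2(\mathbb R^m)$.
\item[(F4)] \cite[Chapter 4]{Zet}. Let $P,Q$ be measurable and bounded between positive constants on a bounded interval. The $j$-th Dirichlet eigenfunction of $-(Pu')'=\lambda Qu$ has exactly $j-1$ interior zeros.
\end{enumerate}

\section{Proofs from Subsection \ref{sec:lower}}\label{app:lower}
In this appendix functions are complex-valued. The inner product of $L^2(\mu)$ is linear in its first argument, and the Riemannian dot product is extended bilinearly. We write $\cE(v)=\cE(v,v)$.

\subsection{Averaging over the frequency}
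Let $S$ be a real Lipschitz function on $\M$ with $|\nabla S|=1$ almost everywhere. For $v,w\in H^1$ the terms in $\omega^2$ cancel in
\[ q_\omega(v,w):=\cE(e^{i\omega S}v,e^{i\omega S}w)-\omega^2\langle v,w\rangle=\cE(v,w)+\omega\cB(v,w), \]
where
\[ \cB(v,w)=i\int(v\,\nabla S\cdot\nabla\bar w-\bar w\,\nabla S\cdot\nabla v)\,d\mu . \]
The form $\cB$ is Hermitian, and $|\cB(v,v)|\le2\|v\|\cE(v)^{1/2}$.

Fix $\eta>0$. For $\omega>0$ and a continuous antilinear functional $F$ on $H^1$, let $G_\omega F$ be the solution $v\in H^1$ of
\begin{equation}\label{eq:G}
q_\omega(v,w)-i\eta\omega\langle v,w\rangle=F(w)\qquad(w\in H^1).
\end{equation}
It exists and is unique because $L-\omega^2-i\eta\omega$ is an isomorphism from $H^1$ onto its antidual.

\begin{lemma}\label{lm:avg}
\begin{enumerate}
\item[(a)] If $|F(w)|\le N\|w\|$ for all $w$, then $\|G_\omega F\|\le N/(\eta\omega)$.
\item[(b)] If $|F(w)|\le N\cE(w)^{1/2}$ for all $w$, then $\|G_\omega F\|\le3N/\eta$ for $\omega\ge\eta$, and
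\[ \int_0^\infty\|G_\omega F\|^2\,d\omega\le\frac{\pi N^2}{\eta}. \]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $w=v$ in \eqref{eq:G}. The imaginary part gives $\eta\omega\|v\|^2\le|F(v)|$, which proves (a). In case (b), the real part gives $\cE(v)^{1/2}\le2\omega\|v\|+N$. Hence $\eta\omega\|v\|^2\le2\omega N\|v\|+N^2$, and the pointwise bound follows.

For the integral bound, let $v_t$ solve
\[ t\,\cE(v_t,w)+\cB(v_t,w)-i\eta\langle v_t,w\rangle=F(w)\qquad(w\in H^1). \]
If $\operatorname{Im}t<0$, the imaginary part of the form on the left is negative and coercive on $H^1$. So the problem is uniquely solvable, by the Lax--Milgram theorem. It is also uniquely solvable at $t=1/\omega>0$, where $v_t=\omega G_\omega F$. Operator inversion is analytic, so $v_t$ is holomorphic in the lower half-plane and continuous up to the positive axis.

The function $h(t)=\overline{F(v_t)}$ is holomorphic, and taking $w=v_t$ gives
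\[ \operatorname{Im}h(t)=|\operatorname{Im}t|\,\cE(v_t)+\eta\|v_t\|^2\ge0 . \]
Thus $|h|^2\le N^2\cE(v_t)\le N^2|h|/|\operatorname{Im}t|$. A nonnegative harmonic function dominates the Poisson integral of its boundary values. Therefore, for $y>0$,
\[ N^2\ge y\operatorname{Im}h(-iy)\ge\frac\eta\pi\int_0^\infty\frac{y^2}{t^2+y^2}\,\|v_t\|^2\,dt . \]
Let $y\to\infty$ and substitute $t=1/\omega$.
\end{proof}

\subsection{Wave packets}
Fix a nonconstant Lipschitz $f$. Choose a point $x_0$ where $f$ is differentiable and $\nabla f$ is nonzero and approximately continuous. Rescale $f$ so that $|\nabla f(x_0)|=1$. Let $\Sigma$ be the geodesic sphere about $x_0$ of a small radius $r_0$. For $y\in\Sigma$ put $S_y=d(\cdot,y)$, so that $|\nabla S_y|=1$ almost everywhere on $\M$. At $y_0=\exp_{x_0}(-r_0\nabla f(x_0))$ we have $\nabla S_{y_0}(x_0)=\nabla f(x_0)$.

The map $(t,y)\mapsto t\nabla S_y(x_0)=-t\exp_{x_0}^{-1}(y)/r_0$ is a system of polar coordinates. So the phase $tS_y(x)$ has nondegenerate mixed Hessian in the variables $x$ and $(t,y)$, for $x$ near $x_0$. Take a small coordinate ball $U$ about $x_0$, and a small neighbourhood $Y$ of $y_0$ in $\Sigma$ with normalized surface measure $dy$. Then (F3), with $\omega=Rt$, gives
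\begin{equation}\label{eq:horm}
\int_Y\int_R^{4R}\Big|\int_Ue^{i\omega S_y}F\,d\vol\Big|^2d\omega\,dy\lesssim R^{1-m}\|F\|^2 .
\end{equation}
We take $U$ and $Y$ so small that the $S_y$ are uniformly smooth on $U$, and that on a compact set $Z\subset U$ of positive measure $f$ is differentiable with
\[ |\nabla f(z)|\le2,\qquad \nabla f(z)\cdot\nabla S_y(z)\ge\tfrac12\qquad(z\in Z,\ y\in Y). \]
Let $f_z$ be the affine Taylor approximation of $f$ at $z$, in the coordinates of $U$. By Egorov's theorem we may shrink $Z$, keeping positive measure, so that
\begin{equation}\label{eq:egorov}
\sup_{z\in Z}\ \sup_{|x-z|\le\ell}|f(x)-f_z(x)|=o(\ell)\qquad(\ell\to0).
\end{equation}

We now introduce parameters $A\ge1$, $R$ large and $\ell\in[1/R,1]$. Set
\[ \delta=\delta(R),\qquad \eta=A/\ell, \]
and assume $\delta\le1$ and $\eta\le R$. In the rest of this appendix, implicit constants do not depend on $A$, $R$ or $\ell$. Mollifying at scale $1/R$, write $\rho=\rho_0+r$ on $U$, with $\rho_0$ smooth and
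\[ \rho_0\asymp1,\qquad|r|\lesssim\delta,\qquad|\nabla\rho_0|\lesssim R\delta . \]
We measure the part of a function $u$ that lies away from the frequency $\omega$ by
\[ D(u,\omega):=\sum_{j:\,|s_j-\omega|>\eta}|\langle u,\phi_j\rangle|^2 . \]

\begin{lemma}\label{lm:packet}
Let $S=S_y$ with $y\in Y$. Let $\chi\in C_c^\infty(U)$ be supported in a ball of radius $\ell$ and satisfy
\begin{equation}\label{eq:adm}
|\chi|\le1,\qquad|\nabla S\cdot\nabla\chi|+\delta|\nabla\chi|+R^{-1}|\Delta\chi|\lesssim1/\ell .
\end{equation}
Put $u_\omega=\rho_0^{-1/2}\chi e^{i\omega S}$.
\begin{enumerate}
\item[(i)] If $R\delta\ell\le1$, then $D(u_\omega,\omega)\lesssim\ell^m/A$ for all $\omega\in[R,4R]$.
\item[(ii)] If $R\delta^2\ell\le1$, then $\int_R^{4R}D(u_\omega,\omega)\,d\omega\lesssim R\ell^m/A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a=\rho_0^{-1/2}\chi$ and $v=G_\omega(q_\omega(a,\cdot))$. Testing \eqref{eq:G} with $w=e^{-i\omega S}\phi_j$ gives
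\[ \langle e^{i\omega S}v,\phi_j\rangle=\frac{s_j^2-\omega^2}{s_j^2-\omega^2-i\eta\omega}\,\langle u_\omega,\phi_j\rangle . \]
If $|s_j-\omega|>\eta$ then $|s_j^2-\omega^2|\ge\eta\omega$. Hence $D(u_\omega,\omega)\le2\|v\|^2$.

In $\cE(a,w)$, integrate by parts the term $\rho_0^{1/2}\nabla\chi\cdot\nabla\bar w$. In $\cB(a,w)$, do the same with the term $\rho_0a\nabla S\cdot\nabla\bar w$, and use $\nabla(\rho_0a)+\rho_0\nabla a=2\rho_0^{1/2}\nabla\chi$. This yields
\[ q_\omega(a,w)=\int(X_0+\omega X_1)\cdot\nabla\bar w\,d\vol+\int h_\omega\bar w\,d\vol, \]
where
\begin{gather*}
X_0=r\rho_0^{-1/2}\nabla\chi+\rho\chi\nabla\rho_0^{-1/2},\qquad X_1=ira\nabla S,\\
h_\omega=-\Div(\rho_0^{1/2}\nabla\chi)-i\omega\rho_0^{1/2}(2\nabla S\cdot\nabla\chi+\chi\Delta S)-i\omega r\,\nabla S\cdot\nabla a .
\end{gather*}
All three are supported in a set of volume $O(\ell^m)$. In both cases of the lemma $R\delta^2\ell\le1$, so \eqref{eq:adm} gives
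\[ |X_0|+R|X_1|\lesssim\ell^{-1}+R\delta,\qquad|h_\omega|\lesssim R/\ell+R^2\delta^2\lesssim R/\ell . \]

By Lemma \ref{lm:avg}(a), $h_\omega$ contributes $O(\ell^{m/2}/A)$ to $\|v\|$. In case (i), the pointwise bound in Lemma \ref{lm:avg}(b) gives the same estimate for $X_0+\omega X_1$. In case (ii), note that $X_0$ and $X_1$ do not depend on $\omega$, and apply the integral bound to each. Their contribution to $\int_R^{4R}\|v\|^2d\omega$ is at most a constant times
\[ \frac{\ell^m(\ell^{-2}+R^2\delta^2)}{\eta}=\frac{R\ell^m}A\Big(\frac1{R\ell}+R\delta^2\ell\Big)\le\frac{2R\ell^m}A .\qedhere \]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We choose $A$ large, then $\ell_0\le1/A$ small, and then let $R$ be large. Set
\[ \ell=\min\{\ell_0,(R\delta)^{-1}\}\ \text{ for part (i)},\qquad \ell=\min\{\ell_0,(R\delta^2)^{-1}\}\ \text{ for part (ii)}. \]
Since $\rho$ is continuous, $\delta\to0$ and $R\ell\to\infty$ as $R\to\infty$. In particular $\eta=o(R)$.

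\paragraph{A Bessel inequality.}
Let $Z_\ell$ be a maximal $2\ell$-separated subset of $Z$, so that $|Z_\ell|\gtrsim\ell^{-m}$. Fix a nonzero smooth bump $0\le\chi\le1$ supported in the open unit ball. For $z\in Z_\ell$ put
\[ \chi_z(x)=\chi((x-z)/\ell),\qquad u=u_{z,y,\omega}=\rho_0^{-1/2}\chi_ze^{i\omega S_y}. \]
Write $\Av X=\ell^{-m}|Z_\ell|^{-1}\sum_z\int_YX\,dy$. Then $\Av\|u\|^2\gtrsim1$. The $\chi_z$ have disjoint supports, so \eqref{eq:horm} gives $\int_R^{4R}\Av|\langle u,F\rangle|^2d\omega\lesssim R^{1-m}\|F\|^2$. For a Hilbert--Schmidt operator $T$, take $F=T^*\phi_j$ and sum over $j$ to get
\begin{equation}\label{eq:bessel}
\int_R^{4R}\Av\|Tu\|^2\,d\omega\lesssim R^{1-m}\|T\|_\HS^2 .
\end{equation}

\paragraph{Shifting the frequency.}
Let $t=16\eta$ and $\sigma=t\,\nabla f(z)\cdot\nabla S_y(z)\in[8\eta,32\eta]$. Then
\[ \tilde u:=e^{itf_z}u=\rho_0^{-1/2}\tilde\chi\,e^{i(\omega+\sigma)S_y},\qquad\tilde\chi=\chi_ze^{i(tf_z-\sigma S_y)} . \]
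The function $\nabla S_y\cdot\nabla(tf_z-\sigma S_y)$ vanishes at $z$, so it is $O(t\ell)=O(A)$ on the support of $\chi_z$. Also $|\nabla\tilde\chi|\lesssim A/\ell$ and $|\Delta\tilde\chi|\lesssim A^2/\ell^2$. For large $R$ we have $A\ell\le1$, $A\delta\le1$ and $A^2\le R\ell$. Hence both $\chi_z$ and $\tilde\chi$ satisfy \eqref{eq:adm}, with constants independent of $A$. Neither depends on $\omega$.

Put $\bar D(\omega)=\Av[D(u,\omega)+D(\tilde u,\omega+\sigma)]$. By Lemma \ref{lm:packet} there is a constant $C_1$ such that, on $[3R/2,7R/2]$, we have $\bar D\le C_1/A$ in part (i) and $\int\bar D\le C_1R/A$ in part (ii). Call $E\in[2R,3R]$ \emph{good} if
\[ \int_{E-4\eta}^{E+\eta}\bar D(\omega)\,d\omega\le10C_1\eta/A . \]
In part (i) every $E$ is good. In part (ii) the good set has measure at least $R/2$, by Fubini's theorem and Markov's inequality.

\paragraph{The variance near a good frequency.}
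Let $E$ be good and let $|s_n-E|\le2\eta$. For $\omega\in[E-4\eta,E-3\eta)$ we have $\omega+\eta<s_n<\omega+\sigma-\eta$. Therefore
\[ \|(1-\Pi_n)u\|^2\le D(u,\omega),\qquad\|\Pi_n\tilde u\|^2\le D(\tilde u,\omega+\sigma). \]
Since $t\ell=16A$, \eqref{eq:egorov} gives $\|e^{itf}u-\tilde u\|\le\|u\|/2$ once $\ell_0$ is small. Let $T=[\Pi_n,e^{itf}]$. As $e^{itf}$ is unitary,
\[ \|u\|\le\|(1-\Pi_n)u\|+\|e^{itf}\Pi_nu\|\le\|(1-\Pi_n)u\|+\|Tu\|+\|\Pi_n\tilde u\|+\tfrac12\|u\| . \]
Thus $\Av\|u\|^2\le12(\Av\|Tu\|^2+\bar D(\omega))$. Integrate over $[E-4\eta,E-3\eta)$. If $A$ is large, the term $\bar D$ is absorbed, and \eqref{eq:bessel} gives $\|T\|_\HS^2\gtrsim R^{m-1}\eta$. By \eqref{eq:exp},
\begin{equation}\label{eq:low}
V_n(f)\gtrsim R^{m-1}/\eta=R^{m-1}\ell/A .
\end{equation}

A modulus of continuity on $\M$ is subadditive, so $\delta(R)\asymp\delta(R')$ when $R\asymp R'$. For part (i), take $E=s_n$ and $R=s_n/2$. Since $R\delta\ge1$, we have $\ell\ge\ell_0/(R\delta)$, and \eqref{eq:low} is the claim.

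\paragraph{Counting the sample sizes.}
For part (ii) it remains to show that \eqref{eq:low} applies to many $n$. Let $E$ be good, and let $P$ be the spectral projection onto the frequencies in $[E-2\eta,E+2\eta]$. For $|\omega-E|\le\eta$ we have $\|Pu\|^2\ge\|u\|^2-D(u,\omega)$. For large $A$, \eqref{eq:bessel} gives $\operatorname{rank}P\gtrsim R^{m-1}\eta$.

The good set contains $\gtrsim R/\eta$ points that are $5\eta$-separated. So for every large $R$, \eqref{eq:low} holds for $\gtrsim R^m$ indices $n$ with $s_n\in[R,4R]$. All these indices satisfy $n\asymp R^m$. Since $\ell\ge\ell_0\min\{1,(R\delta^2)^{-1}\}$, part (ii) follows. \qed

\subsection{Proof of Corollary \ref{cor:lip}}
The lower bound on $V_n$ is Theorem \ref{thm:lower}(i). For the upper bound, the unitary map $u\mapsto v=\rho^{1/2}u$ turns $\cE(u)^{1/2}$ into $\|\nabla v-\frac12v\nabla\log\rho\|_{L^2(\vol)}$. By min--max, $s_j$ differs from the $j$-th frequency of $-\Delta$ by at most $\frac12\Lip(\log\rho)$. The sharp Weyl law \cite{H68} gives $O(R^{m-1})$ frequencies of $-\Delta$ in each unit interval of $[0,R]$. The same then holds for $L$, and (F1) applies.

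The estimator is unbiased, with standard deviation $n^{-1}V_n(q_nfw)^{1/2}$, where $q_n(x)=n/K_n(x,x)$. The proof of \cite[Theorem 2.4]{TGG} shows that $\|q_n-1\|_\infty\lesssim n^{-1/m}$. Hence $V_n((q_n-1)fw)\lesssim n^{1-2/m}$ by \eqref{eq:var}. This is negligible compared with $V_n(fw)\asymp n^{1-1/m}$. \qed

\section{Proofs from Subsection \ref{sec:example}}\label{app:example}
Fix $0<\alpha<1/2$ and put $\ell(\omega)=(2+\omega)^{2\alpha-1}\log(2+\omega)$. The theorem rests on the following one-dimensional statement.

\begin{proposition}\label{prop:1d}
For every $\varepsilon>0$ there is a positive $\rho_1$ on $\mathbb R/\mathbb Z$, with $\|\rho_1-1\|_{C^{0,\alpha}}\le\varepsilon$, whose weighted Laplacian $L_1$ has two properties.
\begin{enumerate}
\item[(i)] For every real normalized eigenfunction $u$ of frequency $\omega$, there is a point $x_u$ with $\int d(x,x_u)^2u^2\rho_1\,dx\lesssim\ell(\omega)^2$.
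\item[(ii)] For $E\ge2$, every interval $W\subset[0,E]$ contains $O(|W|\log E+\log^3E)$ frequencies.
\end{enumerate}
\end{proposition}

\subsection{The construction}
Assume $\varepsilon\le1$ and let $\delta_k=\varepsilon2^{-\alpha k}$. Let $\Lambda\ge1$ be a constant, to be fixed in Lemma \ref{lm:mirror}. Let $\ell_k\in2^{\mathbb Z}$ be determined by
\[ \Lambda k\le2^k\delta_k^2\ell_k<2\Lambda k . \]
We use only levels $k\ge k_0$. Here $k_0$ is so large that $\sum_{k\ge k_0}\delta_k^2\le1/10$ and, for $k\ge k_0$,
\[ 2^{1-k}\le\ell_k\le1/16,\qquad\ell_{k+1}\in\{\ell_k,\ell_k/2\}. \]
The \emph{cells of level $k$} are the half-open dyadic intervals of length $\ell_k$ in $\mathbb R/\mathbb Z$. Let $y_k(x)\in[0,1)$ be the fractional part of $x/\ell_k$, and define
\[ \Phi_k=2\pi2^k\ell_k\big(y_k+\tfrac12y_k^2\big),\qquad\varphi=\sum_{k\ge k_0}\delta_k\sin\Phi_k . \]
Since $2^k\ell_k$ is an even integer, $\sin\Phi_k$ is continuous. On each cell, $\Phi_k'=2\pi2^k(1+y_k)$ sweeps through $[2\pi2^k,4\pi2^k)$. Summing the bounds $\delta_k\min\{2,4\pi2^k|x-x'|\}$ gives $\|\varphi\|_{C^{0,\alpha}}\lesssim\varepsilon$. Since $y_k\le(1+y_{k+1})/2$, we also have
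\begin{equation}\label{eq:sep}
\Phi_{k+1}'\ge\tfrac43\Phi_k'\quad\text{almost everywhere.}
\end{equation}

For each level $k$ and each cell $I$ of that level, let $\xi_{k,I}$ be uniform on $[0,1]$, all independently. Set
\[ \tau=1+\sum_{k\ge k_0}\delta_k^2\sum_I\xi_{k,I}\mathbf 1_I\in[1,1.1]. \]
Let $H$ be the operator of the form $\cE(u)=\int|u'|^2e^{2\varphi}\tau^{-1}dx$ on $L^2(e^{2\varphi}\tau\,dx)$. With $\bar\tau=\int_0^1\tau$, the change of variable $t=\bar\tau^{-1}\int_0^x\tau$ turns $\bar\tau^2H$ into the weighted Laplacian with density $\rho_1(t)=e^{2\varphi(x(t))}$. This change of variable is uniformly bi-Lipschitz, so $\|\rho_1-1\|_{C^{0,\alpha}}\lesssim\varepsilon$. It therefore suffices to prove that $H$ almost surely has properties (i) and (ii).

\subsection{Every cell is a mirror}
Fix a large level $k$ and write $R=2^k$, $\delta=\delta_k$, $\ell=\ell_k$. With $p=e^{2\varphi}u'/(\omega\tau)$, the equation $Hu=\omega^2u$ reads
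\begin{equation}\label{eq:sys}
u'=\omega\tau e^{-2\varphi}p,\qquad p'=-\omega\tau e^{2\varphi}u .
\end{equation}

\begin{lemma}\label{lm:mirror}
One can choose $\Lambda$ so that the following holds for all large $k$, uniformly in the variables $\xi$. Let $I$ be a cell of level $k$, let $\omega\in[4R,11R]$, and let $(u,p)$ be a nonzero real solution of \eqref{eq:sys} on $I$.
\begin{enumerate}
\item[(a)] There is $c\in I$ with $u(c)^2+p(c)^2\le R^{-100}\int_I(u^2+p^2)$.
\item[(b)] The number of zeros of $u$ in $I$ is $\frac\omega\pi\int_I\tau+O(k^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Until $\Lambda$ is chosen, implicit constants depend only on $\alpha$.

\emph{Step 1: polar coordinates.}
On $I$ we have $\omega\tau=\kappa+O(R\delta^2)$ for a constant $\kappa\in[4R,12.1R]$. Split $\varphi=\varphi_0+\psi$, where $\varphi_0$ contains the levels $j\le k+1$. Then $|\varphi_0'|\lesssim R\delta$ and $|\psi|\lesssim\delta$. The nonvanishing function $z=e^{\varphi_0}u-ie^{-\varphi_0}p$ has $|z|^2\asymp u^2+p^2$ and solves
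\[ z'=i\omega\tau(z\cosh2\psi+\bar z\sinh2\psi)+\varphi_0'\bar z . \]
Write $z=\exp(a+i(\kappa x+\vartheta))$ with $a$ and $\vartheta$ real and Lipschitz. Then
\begin{equation}\label{eq:pruefer}
a'+i\vartheta'=(\varphi_0'+2i\kappa\psi)e^{-2i(\kappa x+\vartheta)}+O(R\delta^2)=\sum_{j,\pm}T_{j,\pm}+O(R\delta^2),
\end{equation}
where
\[ T_{j,\pm}=q_{j,\pm}\,e^{i(\pm\Phi_j-2\kappa x)}e^{-2i\vartheta},\qquad
q_{j,\pm}=\begin{cases}\delta_j\Phi_j'/2,&j\le k+1,\\ \pm\kappa\delta_j,&j>k+1.\end{cases} \]
In particular $|a'|+|\vartheta'|\lesssim R\delta$.

\emph{Step 2: nonresonant terms.}
Put $\beta_{j,\pm}=\pm\Phi_j'-2\kappa$. Let $J\subset I$ be an interval inside one cell of level $j$, on which $\beta_{j,\pm}\ne0$. There $q_{j,\pm}$ and $1/\beta_{j,\pm}$ are monotone, so one integration by parts gives
\begin{equation}\label{eq:ibp}
\Big|\int_JT_{j,\pm}\Big|\lesssim\delta_j\min\{2^j,R\}\Big(\frac1{\inf_J|\beta_{j,\pm}|}+R\delta\int_J\frac{dx}{|\beta_{j,\pm}|}\Big).
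\end{equation}
Now let $J\subset I$ be any interval. It meets at most $2+2^j\delta_j^2|J|$ cells of level $j$. Call a term \emph{nonresonant on $J$} if $|\beta_{j,\pm}|\ge\frac1{10}\max\{2^j,R\}$ there. By \eqref{eq:ibp}, the integrals over $J$ of any set of nonresonant terms sum to at most a constant times
\begin{equation}\label{eq:nonres}
\sum_j\delta_j2^{-|j-k|}\big(1+2^j\delta_j^2|J|+R\delta|J|\big)\lesssim\delta+R\delta^2|J| .
\end{equation}
Since $8R\le2\kappa\le24.2R$, every term except $T_{k,+}$ and $T_{k+1,+}$ is nonresonant on all of $I$.

\emph{Step 3: proof of (a).}
Choose $k'\in\{k,k+1\}$ with $2\kappa\in[2\pi2^{k'},4\pi2^{k'})$, and a cell $I'\subset I$ of level $k'$. Put
\[ \gamma=\kappa\delta_{k'}\asymp R\delta,\qquad J=\{x\in I':|\beta_{k',+}|\le\gamma/10\}. \]
Then $J$ is an interval with $|J|\asymp\delta\ell$, so $\gamma|J|\asymp\Lambda k$. Let $c$ be its midpoint. On $J$ we have $q_{k',+}=\gamma+O(R\delta^2)$, and all other terms are nonresonant by \eqref{eq:sep}. Moreover $\delta+R\delta^2|J|\lesssim\Lambda k\delta$, which tends to $0$ as $k\to\infty$. With $\Theta=\Phi_{k'}-2\kappa x-2\vartheta$, \eqref{eq:pruefer} and \eqref{eq:nonres} give
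\begin{equation}\label{eq:res}
(a+i\vartheta)(x)-(a+i\vartheta)(c)=\gamma\int_c^xe^{i\Theta}+o(1)\quad\text{uniformly on }J .
\end{equation}

Define $\Psi(x)=\Theta(c)+\int_c^x(\beta_{k',+}-2\gamma\sin\Theta)$. The imaginary part of \eqref{eq:res} shows that $\Psi=\Theta+o(1)$. Thus $|\Psi'+2\gamma\sin\Psi|\le\gamma/5$, and
\[ (\cos\Psi)'\ge2\gamma\sin^2\Psi-\gamma/5\ge\gamma\quad\text{wherever }|\cos\Psi|\le\tfrac12 . \]
If $\cos\Psi(c)\ge0$, then $\cos\Psi\ge\frac12$ on $J\cap[c+1/\gamma,\infty)$. Otherwise $\cos\Psi\le-\frac12$ on $J\cap(-\infty,c-1/\gamma]$. In either case the real part of \eqref{eq:res} gives
\[ \sup_Ja-a(c)\ge\gamma|J|/6-O(1). \]
Choose $\Lambda$ so large that this forces $|z(c)|\le R^{-60}\sup_I|z|$. Since $|a'|\lesssim R$ and $\ell\ge1/R$, we have $\sup_I|z|^2\lesssim R\int_I|z|^2$. This proves (a).

\emph{Step 4: proof of (b).}
Now $\Lambda$ is fixed and $R\delta^2\ell\asymp k$. The argument $\kappa x+\vartheta$ of $z$ is increasing, and $u$ vanishes exactly when it lies in $\frac\pi2+\pi\mathbb Z$. Also $\kappa\ell=\omega\int_I\tau+O(k)$. So it suffices to show that $\vartheta$ changes by $O(k^2)$ across $I$.

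The nonresonant terms and the error in \eqref{eq:pruefer} contribute $O(k)$. For $j\in\{k,k+1\}$, the cell $I$ consists of at most two cells of level $j$. On each of them $\beta_{j,+}$ is affine, with slope $\asymp R/\ell$. The set where $|\beta_{j,+}|\le R\delta$ has length $O(\delta\ell)$ and contributes $O(R\delta^2\ell)$. By \eqref{eq:ibp}, the rest contributes $O(1+R\delta^2\ell\log(1/\delta))=O(k^2)$.
\end{proof}

\subsection{Separating the frequencies}
A \emph{block} of level $k$ is a union of three or of seven consecutive cells of that level. Let $\nu_{B,1}<\nu_{B,2}<\cdots$ be the frequencies of $H$ on the block $B$ with Dirichlet conditions. Let $N_B(W)$ be the number of them in $W$.

\begin{lemma}\label{lm:wegner}
Almost surely, the blocks of every sufficiently large level $k$ satisfy:
\begin{enumerate}
\item[(a)] no $\omega\in[5R,10R]$ is within $R^{-10}$ of a frequency of each of two disjoint blocks;
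\item[(b)] $\sum_BN_B(W)\lesssim k|W|+k^3$ for every interval $W\subset[5R-1,10R+1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the variables $\xi$ of all levels other than $k$. The frequencies of $B$ then depend only on the three or seven variables $\xi_{k,I}$ with $I\subset B$.

Let $W\subset[4R,11R]$ be an interval with $|W|\le R\delta^2$. If $\nu_{B,j}\in W$, then (F4) and Lemma \ref{lm:mirror}(b) give $j=\frac{\nu_{B,j}}\pi\int_B\tau+O(k^2)$. As $\nu$ ranges over $W$ and the variables range over $[0,1]$, the quantity $\nu\int_B\tau$ varies by $O(R\delta^2\ell)=O(k)$. So only a fixed set of $O(k^2)$ indices $j$ can contribute to $N_B(W)$.

Adding $h>0$ to each variable of $B$ multiplies $\tau$ on $B$ by at least $1+h\delta^2/2$. By min--max, it divides $\nu_{B,j}$ by at least the same factor. Hence each line parallel to $(1,\dots,1)$ meets the event $\{\nu_{B,j}\in W\}$ in a set of diameter $O(|W|/(R\delta^2))$. By Fubini's theorem, the same bound holds for the probability of this event. We obtain
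\begin{equation}\label{eq:wegner}
N_B(W)\lesssim k^2,\qquad\mathbb EN_B(W)\lesssim\frac{k^2|W|}{R\delta^2}\lesssim k\ell|W| .
\end{equation}

For (a), take disjoint blocks $B$ and $B'$, and condition also on the variables of $B'$. By \eqref{eq:wegner}, $B'$ has $O(Rk^2)$ frequencies in $[5R-1,10R+1]$. Apply \eqref{eq:wegner} to $B$ and the intervals of length $4R^{-10}$ centred at them. There are $O(R^2)$ pairs of blocks, so (a) fails with probability $O(k^3R^{-7})$.

For (b), split the $2/\ell$ blocks into a bounded number of families of pairwise disjoint blocks. Within a family the $N_B(W)$ are independent. If $X$ is a sum of independent variables with values in $[0,M]$, then $\mathbb Ee^{X/M}\le e^{2\mathbb EX/M}$. Hence $\mathbb P(X\ge2\mathbb EX+3kM)\le e^{-3k}\le R^{-4}$. By \eqref{eq:wegner}, outside an event of probability $O(R^{-2})$, the bound in (b) holds for all $W$ with integer endpoints and length at most $R\delta^2$. General intervals follow by covering, since $R\delta^2\ge k^2$ for large $k$. The Borel--Cantelli lemma completes the proof.
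\end{proof}

\subsection{Proof of Proposition \ref{prop:1d}}
Fix a realization for which Lemma \ref{lm:wegner} holds. Finitely many low frequencies only affect the constants. So let $u$ be a real normalized eigenfunction of $H$ with frequency $\omega\in[5R,10R)$, where $R=2^k$ is large. Since $\cE(u)=\omega^2$, we have $\int(u^2+p^2)\lesssim1$. By Lemma \ref{lm:mirror}(a), every cell of level $k$ contains a point where $|u|+|p|\lesssim R^{-50}$.

Given a block $B$, take such points $c_-$ and $c_+$ in its two end cells. Let $h$ be the affine function that agrees with $u$ at $c_\pm$. On $[c_-,c_+]$ we have $|h|\lesssim R^{-50}$ and $|h'|\lesssim R^{-49}$. Put $v_B=(u-h)\mathbf 1_{[c_-,c_+]}\in H^1_0(B)$. For real $w\in H_0^1(B)$, integration by parts and $\|w\|_\infty\lesssim\cE(w)^{1/2}$ give
\[ \cE(v_B,w)-\omega^2\langle v_B,w\rangle=\omega\,[pw]_{c_-}^{c_+}+O(R^{-48})\cE(w)^{1/2}=O(R^{-48})\cE(w)^{1/2}. \]
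Expand in the normalized Dirichlet eigenfunctions $e_{B,j}$ and use $|\nu^2-\omega^2|/\nu\ge|\nu-\omega|$. This yields
\begin{equation}\label{eq:quasi}
\sum_j(\nu_{B,j}-\omega)^2\langle v_B,e_{B,j}\rangle^2\lesssim R^{-96}.
\end{equation}

\emph{Proof of (i).} Call a cell $I$ \emph{heavy} if $\|u\mathbf 1_I\|\ge R^{-10}$. There are at most $R$ cells, so some cell $I_u$ is heavy. If $B$ is the three-cell block centred at a heavy cell, then $\|v_B\|\gtrsim R^{-10}$. By \eqref{eq:quasi}, $B$ has a frequency within $R^{-10}$ of $\omega$. By Lemma \ref{lm:wegner}(a), any two such blocks intersect. So all heavy cells are among the five cells centred at $I_u$. Outside these five cells, $u$ has squared norm at most $R^{-19}\le\ell_k^2$. Since $\ell_k\asymp\ell(\omega)$, this proves (i).

\emph{Proof of (ii).} Let $B$ be the seven-cell block centred at $I_u$. Then $\|u-v_B\|\lesssim R^{-9}$. By \eqref{eq:quasi}, $u$ is within distance $1/2$ of the span of the $e_{B,j}$ with $|\nu_{B,j}-\omega|\le1$.

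Consequently, all normalized eigenfunctions with frequency in an interval $W\subset[5R,10R)$ are within $1/2$ of one subspace, of dimension at most $\sum_BN_B(W+[-1,1])$. By Bessel's inequality, an orthonormal family of them has at most twice that many members. Lemma \ref{lm:wegner}(b) bounds this number by $O(k|W|+k^3)$. A general interval consists of at most two such pieces, some full ranges $[5R,10R)$, and a bounded part. On a full range the term $k^3$ is absorbed into $k|W|$. This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:example}}
Let $\rho_1$ be given by Proposition \ref{prop:1d}. Let $(u_j)$ be a real orthonormal eigenbasis of $L_1$, with frequencies $\omega_j$. Let $F(x)$ be $\cos2\pi x$ or $\sin2\pi x$.

\paragraph{One dimension.}
Let $P_T$ be the projection onto the frequencies $\omega_j\le T$, and put $v(T)=\sum_{\omega_j\le T}\|(1-P_T)Fu_j\|^2$. We claim that
\begin{equation}\label{eq:v}
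v(T)\lesssim(2+T)^{2\alpha-1}\log^2(2+T).
\end{equation}
We may assume that $T$ is large. Let $s\asymp T$ be the largest frequency not exceeding $T$. In the $j$-th term we may replace $F$ by $F-F(x_{u_j})$. So Proposition \ref{prop:1d}(i) and (F2) give
\[ \|(1-P_T)Fu_j\|^2\lesssim\min\{\ell(\omega_j)^2,\ (s-\omega_j)^{-2}\}. \]
The $O(T)$ terms with $\omega_j\le s/2$ contribute $O(1/T)$. Group the others according to $i=\lfloor(s-\omega_j)\ell(T)\rfloor$. By Proposition \ref{prop:1d}(ii), each group has $O(\ell(T)^{-1}\log T)$ terms. Each term of the $i$-th group is $O(\ell(T)^2/(1+i)^2)$. The total is $O(\ell(T)\log T)$, which proves \eqref{eq:v}.

\paragraph{Products.}
On $\mathbb T_b$, the functions $\prod_iu_{j_i}(x_i/b_i)$ form an orthogonal eigenbasis of $L$, with eigenvalues $\sum_ib_i^{-2}\omega_{j_i}^2$. Let $Q_E$ be the spectral projection of $L$ onto $[0,E^2]$, with $E$ large. For $\mathbf j=(j_2,\dots,j_m)$ put $T_{\mathbf j}=(E^2-\sum_{i\ge2}b_i^{-2}\omega_{j_i}^2)^{1/2}$, keeping only those $\mathbf j$ for which this is real. Multiplication by $F(x_1/b_1)$ does not change $\mathbf j$, so
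\[ \|(1-Q_E)F(x_1/b_1)Q_E\|_\HS^2=\sum_{\mathbf j}v(b_1T_{\mathbf j}). \]

For $1\le T\le2E$ we have
\begin{equation}\label{eq:graze}
\#\{\mathbf j:T_{\mathbf j}\le T\}\lesssim E^{m-2}\big(T^2E^{-1}\log E+\log^3E\big).
\end{equation}
For $T>E/2$ this holds because there are $O(E^{m-1})$ indices $\mathbf j$ in all. For $T\le E/2$, some $\omega_{j_i}$ with $i\ge2$ is $\gtrsim E$. The other $m-2$ indices can be chosen in $O(E^{m-2})$ ways. They confine $\omega_{j_i}$ to an interval of length $O(T^2/E)$, and Proposition \ref{prop:1d}(ii) applies.

Combine \eqref{eq:v} and \eqref{eq:graze} and sum over dyadic $T\in[1,2E]$:
\[ \sum_{\mathbf j}v(b_1T_{\mathbf j})\lesssim E^{m-2}\log^2E\sum_TT^{2\alpha-1}\big(T^2E^{-1}\log E+\log^3E\big)\lesssim E^{m-2+2\alpha}\log^3E . \]
The same bound holds in every coordinate. Any Lipschitz $f$ satisfies
\[ |f(x)-f(y)|^2\lesssim\Lip(f)^2\sum_i\sum_F|F(x_i/b_i)-F(y_i/b_i)|^2 . \]
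The integral formula for the commutator and \eqref{eq:var} therefore give
\begin{equation}\label{eq:final}
\|[Q_E,f]\|_\HS^2\lesssim\Lip(f)^2E^{m-2+2\alpha}\log^3E .
\end{equation}

\paragraph{All sample sizes.}
For almost every $b$, the numbers $b_i^{-2}$ are linearly independent over the countable field generated by the $\omega_j^2$. Eigenvalues of $L_1$ have multiplicity at most two, so those of $L$ then have multiplicity at most $2^m$.

Take $E=s_n\asymp n^{1/m}$. For every choice of eigenbasis, $Q_E-\Pi_n$ is a projection of rank at most $2^m$. Hence
\[ \|[\Pi_n,f]\|_\HS\le\|[Q_E,f]\|_\HS+2^{1+m/2}\|f-f(0)\|_\infty . \]
The last term is $O(\Lip(f))$, and $m-2+2\alpha>0$. So \eqref{eq:var} and \eqref{eq:final} prove the theorem for large $n$. The remaining $n$ are covered by $V_n(f)\le n\|f-f(0)\|_\infty^2$. \qed

\end{document}
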